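# How Much Harder Are Bads than Goods? Prescribed Equilibria and a Nearly Tight Query Bound for Linear Chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange markets for divisible chores with linear disutilities. Chaudhury, Garg, McGlaughlin and Mehta gave conditions under which a competitive equilibrium exists, and proved that finding one is PPAD-hard. We prove unconditional limits on what can be achieved under these conditions, even when no agent refuses any chore.

Our main result concerns price adjustment. Fix $m\ge 30$ chores with unit supplies and any $\kappa>1$, and let all disutilities lie in $[1,\kappa]$. A randomized algorithm that posts prices and observes aggregate demand needs $\Omega(\varepsilon^{-1}/\log^{5/2}(1/\varepsilon))$ queries to find prices at which $\varepsilon$-optimal bundles clear the market within $\varepsilon$. We match this bound up to polylogarithmic factors. For linear goods, $O(\log(1/\varepsilon))$ queries suffice.

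The proof uses a Sonnenschein–Mantel–Debreu theorem for linear chores. With a continuum of agents and large enough supplies, every smooth function satisfying Walras' law is an excess demand at all prices whose ratios are below $\kappa$. We also determine the possible sets of normalized equilibrium prices for finitely many agents with equal earnings and arbitrary positive rational disutilities. They are exactly the nonempty finite sets of positive rational price vectors.

## 1 Introduction

We consider agents with linear disutilities who divide $m$ divisible chores. In the exchange model each agent brings some chores and must earn their value by doing chores of her choice. Prices form a *competitive equilibrium* when these choices get every chore done exactly. If all agents bring the same bundle, we obtain the model with *equal earnings*, whose equilibria are envy-free and efficient [BMSY17].

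Chaudhury et al. [CGMM20] let an agent refuse any chore whose disutility reaches a threshold. They show that deciding existence is then NP-hard, that two graph conditions guarantee existence, and that finding an equilibrium under these conditions is PPAD-hard. They point out that these appear to be the first hardness results for linear preferences. Their conditions hold trivially when nobody refuses anything, as is the case in all our theorems.

Consider two chores and $n$ agents with equal earnings, where agent $i$ has disutilities $(i,\,n+1-i)$. For $n=2$ this is an instance of the opening example of [CGMM20]; see also [BMSY19]. At the prices $(k/n,\,1-k/n)$ with $0<k<n$, exactly $k$ agents choose the first chore, so all these prices are equilibria. As $n$ grows, the market comes close to clearing at *every* price. A small change in the population can then dictate where it clears. This suggests the following question.

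**Question 1.** Can the existence theorem be strengthened? Does linearity impose any structure on aggregate demand, or on the set of equilibrium prices?

The hardness results of [CGMM20] separate chores from goods only under complexity assumptions. They also need many chores, since an explicitly given market with a fixed number of chores is solvable in polynomial time (see [BS24] and the discussion in [CGMM20]). For goods, however, one need not read the market at all. A few observations of aggregate demand locate the equilibrium, however many agents there are.

**Question 2.** With a fixed number of chores, how many observations of aggregate demand are needed to find approximate equilibrium prices?

We answer the first question negatively by constructing markets with prescribed smooth excess demand or prescribed equilibria. For the second, with at least 30 chores, bounded disutilities and accuracy $\varepsilon$, the answer is $1/\varepsilon$ up to polylogarithmic factors. This is exponentially more than for goods.

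### 1.1 Model and Notation

A *market* has chores $[m]$, with $m\ge2$, and a finite measure space of agents. Each agent has disutilities $d\in\mathbb R^m_{>0}$ and an endowment $w\in\mathbb R^m_{\ge0}$. The supplies $W_j=\int w_j$ are positive and finite. A *finite* market has finitely many agents, as in [CGMM20]. A market is *$\kappa$-bounded* if all disutilities lie in $[1,\kappa]$. In a finite market with *equal earnings*, each of the $n$ agents owns $1/n$ of every chore.

Prices lie in $\Delta=\{p\in\mathbb R^m_{>0}:\sum_jp_j=1\}$. Chore $j$ is *$\varepsilon$-optimal* for an agent if
$$d_j/p_j\le(1+\varepsilon)\min_k d_k/p_k .$$
An *$\varepsilon$-response* is a measurable allocation $X$ in which each agent earns exactly $p\cdot w$ from $\varepsilon$-optimal chores. Its *excess demand* is $Z=\int(X-w)$, and its *money excess* is the vector $v$ with $v_j=p_jZ_j$. We always have $\sum_jv_j=0$.

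We call $p$ an *$\varepsilon$-equilibrium* if some $\varepsilon$-response has $|Z_j|\le\varepsilon W_j$ for all $j$. We omit $\varepsilon$ from these terms when it is zero. For $\varepsilon\le 1/2$, a $(1-\varepsilon)$-competitive equilibrium in the sense of [CGMM20] is a $2\varepsilon$-equilibrium. Our lower bound therefore covers their notion too, whereas our upper bounds use approximate optimality.

Let $P_\kappa=\{p\in\Delta:\max_jp_j\le\kappa\min_jp_j\}$. For $\varepsilon<1$, every $\varepsilon$-equilibrium of a $\kappa$-bounded market lies in $P_{\kappa(1+\varepsilon)}$, since otherwise nobody does the cheapest chore.

**Problem (Price Adjustment).**

**Given:** $m,\kappa,\varepsilon$, and query access to an unknown finite $\kappa$-bounded market with unit supplies. A *demand query* names $p\in\Delta$ and returns the excess demand of some response at $p$.

**Find:** An $\varepsilon$-equilibrium price vector, with probability at least $2/3$.

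We count only queries, in the worst case. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$ and $\kappa$, and $\tilde O(\cdot)$ hides polylogarithmic factors.

**Logarithmic coordinates.** We identify $p$ with $x\in\mathbb R^{m-1}$, where $x_j=\log(p_j/p_m)$. An agent's *type* is $y\in\mathbb R^{m-1}$, where $y_j=\log(d_j/d_m)$. We put $x_m=y_m=0$, so chore $j$ is optimal exactly when it maximizes $x_j-y_j$. Write
$$\operatorname{osc}x=\max_{j\in[m]}x_j-\min_{j\in[m]}x_j,\qquad \langle v,x\rangle=\sum_{j\in[m]}v_jx_j .$$
Thus $P_\kappa=\{\operatorname{osc}x\le\log\kappa\}$.

Let $\mathbf e_1,\dots,\mathbf e_{m-1}$ be the unit vectors, and let $\mathbf e_m=-\sum_{j<m}\mathbf e_j$. Raising the price of chore $j$ moves $x$ along $\mathbf e_j$. We write $\partial_j$ for the derivative along $\mathbf e_j$, and $\partial\varphi=(\partial_1\varphi,\dots,\partial_m\varphi)$.

### 1.2 Technical Overview

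#### 1.2.1 Markets with Prescribed Excess Demand

**Theorem 1.** *Let $\kappa>1$ and $0<\delta<1$, and let $z:\Delta\to\mathbb R^m$ be smooth with $p\cdot z(p)=0$. For every large enough $W$, there is a $\kappa$-bounded market with a unit mass of agents whose excess demand is $z(p)$ at every interior point $p$ of $P_\kappa$. Every agent owns between $(1-\delta)W$ and $(1+\delta)W$ of every chore.*

*Moreover, for every $\eta>0$, some finite $\kappa$-bounded market has excess demand within $\eta$ of $z(p)$ at all these prices, however ties are broken.*

The price range cannot be enlarged, because outside $P_\kappa$ the cheapest chore has no demand. The proof starts from a population that clears at every price, as in the limit of our example. We then shift its endowments by an explicit $m$-th order derivative of $z$.

#### 1.2.2 Markets with Prescribed Equilibria

**Theorem 2.** *Let $m\ge2$.*

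1. *For every $\kappa>1$, every nonempty closed subset of $P_\kappa$ is the set of equilibrium prices of a $\kappa$-bounded market with a continuum of agents.*
2. *A set $\mathcal E\subseteq\Delta$ is the set of equilibrium prices of a finite market with equal earnings and positive rational disutilities if and only if it is a nonempty finite set of rational points.*

No auxiliary chores are used. The difficulty in part 2 is that discretizing a population tends to create and destroy equilibria. We place an atom at each prescribed equilibrium to absorb the rounding error. We also round in one direction only, which prevents new equilibria nearby.

#### 1.2.3 Query Complexity of Price Adjustment

**Theorem 3.** *Fix $m$ and $\kappa>1$, and let $\varepsilon\to0$.*

1. *If $m\ge30$, every randomized algorithm for Price Adjustment makes $\Omega(\varepsilon^{-1}/\log^{5/2}(1/\varepsilon))$ queries. This holds even if there are only $\tilde O(1/\varepsilon)$ agents, all disutilities are public, and a query may instead ask for one agent's endowment.*
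2. *For every $m\ge2$, a randomized algorithm solves Price Adjustment with $\tilde O(1/\varepsilon)$ demand queries.*

On the hard markets, price adjustment therefore saves at most a polylogarithmic factor over questioning every agent.

Theorem 1 lets us plant a hard fixed-point problem in a market, but doing so directly is wasteful. A feature of width $h$ can be given amplitude only about $h^m$. Agents who choose between just two chores are much more efficient, since they realize Lipschitz functions at a constant loss. However, these are functions of only one price ratio.

We therefore build a planar fixed-point problem that hides all its information in a constant number of univariate functions. These encode a flow in a de Bruijn graph, and every approximate fixed point reveals the sink of the flow. Two-chore agents supply the univariate functions, and Theorem 1 supplies the smooth wiring between them.

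### 1.3 Further Related Work

Bogomolnaia et al. [BMSY17, BMSY19] showed that chores can have many disconnected equilibria. The PPAD-hardness of [CGMM20] extends to inverse-polynomial accuracy [CGMM22]. With equal earnings and no refusals there are fully polynomial approximation schemes [BCM22, CGMM22]. With fixed earnings, exact computation is CLS-complete [LMTYZ26, KMN26], and convergent price dynamics are known [CKMN25, CKMN26]. We know of no earlier query lower bound for linear chores that applies to all price-adjustment algorithms.

For goods with gross substitutes, aggregate demand queries give fast algorithms [CPV05, BGH19]. Papadimitriou and Yannakakis [PY10], building on [HPV89], proved unconditional lower bounds for general concave utilities. Their markets are not linear.

For general preferences over goods, the analogue of Theorem 1 is due to Sonnenschein, Mantel and Debreu [Son73, Man74, Deb74]. The analogue of Theorem 2(1) is due to Mas-Colell [MC77]. Both fail for linear goods, which are gross substitutes. We borrow Mantel's device [Man76] of perturbing the owners of item $k$ by the potential $z_k$, and we use a radial field in the manner of Mas-Colell. The logit and inversion formulas in Section 2.1 are standard in random utility theory [McF81], whose connection to aggregated linear preferences is developed in [SU24].

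Two-chore gadgets drive the reduction of [CGMM20]. Planar embeddings of path-following problems go back to [HPV89, CD09], and nearly linear lower bounds for such problems on bounded-degree graphs appear in [GR18]. Our coupling combines the relational adversary of [Aar06] with routing through a random vertex [Val82]. The upper bound uses the halving algorithm [Lit88]; see [GR14] for a related argument in games.

**Organization of the Paper.** Sections 2 and 3 prove Theorems 1 and 2. Section 4 proves the lower bound and does not use Section 3. Section 5 contains the upper bounds for chores and for goods.

## 2 Constructing Markets with Prescribed Excess Demand

We first allow unbounded disutilities and a continuum of agents, and then remove these two features in turn.

### 2.1 The Neutral Population

The types for which chore $j$ is optimal at $x$ form the cone
$$C_j(x)=\Big\{x+\sum_{k\ne j}t_k\mathbf e_k:\ t_k\ge0\Big\}.$$
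Let $d_1,\dots,d_m$ be independent exponential variables of mean one. Their type has the positive, continuous density
$$f(y)=(m-1)!\,\prod_{j\in[m]}e^{y_j}\Big/\Big(\sum_{j\in[m]}e^{y_j}\Big)^m .$$

**Observation 4.** *We have $\int_{C_j(x)}f=p_j$. Under $f$, the types with two or more $\varepsilon$-optimal chores have mass $O(\varepsilon)$, uniformly in $x$.*

*Proof.* The variables $d_k/p_k$ are independent exponentials with rates $p_k$, so the $j$-th is smallest with probability $p_j$. If $j$ and $k$ are both $\varepsilon$-optimal, then $y_j-y_k$ is within $\varepsilon$ of $x_j-x_k$. The variable $y_j-y_k$ is logistic and has density at most $1/4$. ∎

For a smooth, compactly supported $\varphi:\mathbb R^{m-1}\to\mathbb R$, define
$$T\varphi=(-1)^{m-1}\partial_1\partial_2\cdots\partial_m\varphi .$$

**Lemma 5.** *We have $\int T\varphi=0$ and $\int_{C_j(x)}T\varphi=\partial_j\varphi(x)$.*

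*Proof.* The first integral is that of a derivative of a compactly supported function. For the second, the vectors $\mathbf e_k$ with $k\ne j$ have determinant $\pm1$, so we may integrate over the coordinates $t_k$. Each of the $m-1$ integrations removes one derivative $\partial_k$ and contributes a factor $-1$. ∎

Let $z$ be smooth and compactly supported, with $p\cdot z=0$. Let $W>0$ satisfy $W\ge\max_{k,y}|Tz_k(y)|/f(y)$. Define the market $M(z,W)$ to have type density $f$ and endowments
$$w_k(y)=W-\frac{Tz_k(y)}{f(y)}. \tag{1}$$

**Lemma 6.** *All supplies in $M(z,W)$ equal $W$. Every response has excess demand $z(p)$, and every $\varepsilon$-response has money excess $v_j=p_jz_j(p)+O(\varepsilon W)$.*

*Proof.* The supplies follow from Lemma 5. Extend $z$ to all positive price vectors, homogeneously of degree zero. Applying $p_j\,\partial/\partial p_j$ to $\sum_kp_kz_k=0$ gives $\sum_kp_k\partial_jz_k=-p_jz_j$. Hence the money earned from chore $j$ is
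$$\sum_kp_k\int_{C_j(x)}(Wf-Tz_k)=Wp_j-\sum_kp_k\partial_jz_k=p_j(W+z_j).$$
The last claim follows from Observation 4, since $w_k\le2W$. ∎

### 2.2 Bounding the Disutilities

To *cap* an agent, scale her disutilities so that the smallest, say $d_i$, equals $1$. Then replace each $d_j$ by $d'_j=\min(d_j,\kappa)$. Here we allow some entries of $d$ to be infinite.

**Lemma 7.** *Let $0\le\varepsilon\le1$.*

1. *If $p\in P_\kappa$, every chore that is optimal for $d$ is optimal for $d'$.*
2. *Suppose $p\in P_{\kappa(1+\varepsilon)}$ and $k$ is $\varepsilon$-optimal for $d'$ but not for $d$. Then $i$ is $3\varepsilon$-optimal for $d$, and $x_k-x_i\ge\log\kappa-\varepsilon$.*

*Proof.* Let $\mu=\min_jd_j/p_j\le1/p_i$. In part 1, a chore with $d_k>\kappa$ has $d_k/p_k>\kappa/p_k\ge1/p_i\ge\mu$. So capping changes neither the minimum ratio nor the disutility of a chore that attained it.

In part 2 we have $d'_k/p_k\le(1+\varepsilon)\mu<d_k/p_k$, so $d'_k=\kappa$. Then $\kappa/p_k\le(1+\varepsilon)/p_i$, which gives the bound on $x_k-x_i$. Also $1/p_i\le\kappa(1+\varepsilon)/p_k\le(1+\varepsilon)^2\mu\le(1+3\varepsilon)\mu$. ∎

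Call a transfer of earnings from chore $i$ to chore $k$ an *upward move* if $x_k-x_i\ge\log\kappa-\varepsilon$. Part 2 immediately gives the following.

**Observation 8.** *At $p\in P_{\kappa(1+\varepsilon)}$, every $\varepsilon$-response of a capped population arises from a $3\varepsilon$-response of the original population by upward moves. There are no such moves if $\operatorname{osc}x<\log\kappa-\varepsilon$. They never decrease $\langle v,x-x^0\rangle$ if $\operatorname{osc}x^0\le\log\kappa-\varepsilon$.*

### 2.3 Passing to Finitely Many Agents

We use a standard consequence of the polylogarithmic discrepancy of boxes.

**Fact 9** (see [Mat99, Phi08]). *Fix $D$. For every Borel probability measure $\nu$ on $\mathbb R^D$ and every $\eta>0$, there is a multiset of $\tilde O(1/\eta)$ points in the support of $\nu$ whose uniform distribution agrees with $\nu$ within $\eta$ on every axis-parallel box.*

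**Lemma 10.** *Consider a market with supplies at most one, and let $\eta>0$. There is a finite market with the same supplies such that:*

1. *each chore is owned in equal shares by $\tilde O(1/\eta)$ agents who own nothing else, and all types lie in the support of the original type distribution;*
2. *for all $p$ and $\varepsilon\ge0$, the money excess of each $\varepsilon$-response is within $\eta$ of that of some $\varepsilon$-response of the original market.*

*Proof.* Let $\nu_k$ be the type distribution of the owner of a random unit of chore $k$. Apply Fact 9 to $\nu_k$ in the coordinates $(y_i-y_j)_{i\ne j}$, with accuracy a small constant times $\eta$. The resulting distribution $\nu_k'$ describes the new owners of $k$.

Fix $p$ and $\varepsilon$. Let $Y_S$ be the set of types whose $\varepsilon$-optimal chores are exactly $S\subseteq[m]$. In these coordinates it is a disjoint union of $O(1)$ boxes. Given an $\varepsilon$-response of the finite market, let $\sigma^{k,S}$ be the average split of earnings of the owners of $k$ in $Y_S$. If there are none, take any split on $S$. The vector of money earned is
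$$\sum_{k}p_kW_k\sum_S\nu'_k(Y_S)\,\sigma^{k,S}.$$
In the original market, let each agent in $Y_S$ earn the amount $p_kw_k$ according to $\sigma^{k,S}$, for every $k$. This gives the same expression with $\nu_k$ in place of $\nu_k'$. ∎

*Proof of Theorem 1.* Multiply $z$ by a smooth, compactly supported function that equals one on $P_\kappa$. For large $W$, the endowments (1) lie within $\delta W$ of $W$. Cap every agent of $M(z,W)$. Lemma 6 and Observation 8, with $\varepsilon=0$, give the first claim. The second follows from Lemma 10 after scaling the endowments, because prices are bounded below on $P_\kappa$. ∎

## 3 Constructing Markets with Prescribed Equilibria

### 3.1 Closed Sets

*Proof of Theorem 2(1).* Let $\mathcal E\subseteq P_\kappa$ be closed, and let $x^0\in\mathcal E$. Choose a smooth $g\ge0$ on $\mathbb R^{m-1}$ that vanishes exactly on $\mathcal E$. Define $z$ by
$$p_jz_j=g(x)(x_j-x_j^0)\quad(j<m),\qquad p\cdot z=0,$$
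and take the market constructed for Theorem 1.

Every point of $\mathcal E$ is an equilibrium, by Lemmas 6 and 7(1). At $x\in P_\kappa\setminus\mathcal E$, Observation 8 shows that every response has $\langle v,x-x^0\rangle\ge g(x)\|x-x^0\|_2^2>0$. There are no equilibria outside $P_\kappa$. ∎

### 3.2 Finite Sets with Equal Earnings

Let $\mathcal E$ be a nonempty finite set of rational price vectors. Constants in this subsection may depend on $\mathcal E$.

**Lemma 11.** *We can write $\mathcal E=\{x^0,\dots,x^r\}$ and find a smooth $\psi:\mathbb R^{m-1}\to\mathbb R$ such that:*

1. *$\partial\psi$ vanishes exactly on $\mathcal E$;*
2. *$\langle\partial\psi,x-x^0\rangle$ is nonnegative near $x^0$ and positive outside a compact set;*
3. *$\partial_m\psi>0$ on a punctured neighborhood of each $x^a$ with $a\ge1$.*

*Proof.* Choose linear coordinates $(s,u)\in\mathbb R\times\mathbb R^{m-2}$ in which $\mathbf e_m=(1,0)$ and the points of $\mathcal E$ have distinct $s$-values. Let $x^0$ have the least $s$-value, and move the origin to it. Then $x^a=(s_a,u_a)$ with $s_a>0$ for $a\ge1$.

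Take a smooth, compactly supported $\gamma:\mathbb R\to\mathbb R^{m-2}$ that equals $u_a$ near $s_a$ for each $a\ge0$. Put
$$\psi=A(s)+(1+s^2)\|u-\gamma(s)\|_2^2,\qquad A'(s)=s\prod_{a\ge1}(s-s_a)^2 .$$
The critical points are given by $u=\gamma(s)$ and $A'(s)=0$, which proves part 1. Near $x^a$ we have $\partial_m\psi=A'(s)+2s\|u-u_a\|_2^2$, which proves part 3.

For part 2, the radial derivative is at least $sA'(s)+2\|u\|_2^2$ wherever $\gamma$ vanishes locally. This covers small and large $|s|$. For $s$ in a bounded interval, it is at least $2\|u\|_2^2-O(1+\|u\|_2)$. ∎

Fix $\kappa$ so large that $\mathcal E$ and the compact set of part 2 lie in the interior of $P_{\sqrt\kappa}$. We describe a market by a probability distribution on types, with every agent owning one unit of every chore. Then $v_j$ is the mass assigned to chore $j$, minus $p_j$.

**Atoms.** We will place an atom at each type $y=x^b$. At the prices $x^b$ it is indifferent among all chores. For all $a,b$, fix an optimal split $\sigma^{b,a}$ of atom $b$ at the prices $x^a$, as follows.

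- The split $\sigma^{0,0}$ is uniform on $[m]$.
- For $a\ge1$, the split $\sigma^{a,a}$ is uniform on $[m-1]$.
- Every other split avoids chore $m$ unless it is the only optimal chore.

Choose small open balls $U_a\subset P_{\sqrt\kappa}$ around the points $x^a$, with disjoint closures, on which the local statements of Lemma 11 hold. We also require that an atom whose only optimal chore at $x^a$ is $m$ keeps this property on $U_a$. Take a smooth $\rho$ with
$$\partial\rho=\sum_b(p-\sigma^{b,a})\quad\text{on each }U_a .$$
It exists because $p-\sigma=\partial\big(\log\sum_je^{x_j}-\langle\sigma,x\rangle\big)$ for any probability vector $\sigma$.

**The distribution.** Let $\chi$ be smooth, compactly supported and equal to one near $P_{2\kappa}$. We choose small constants $\eta$, $\theta$, $h$ in this order, each much smaller than the previous one. Give every atom mass $\theta$, and add a diffuse part with density
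$$\big(1-(r+1)\theta\big)f+T\big(\chi\cdot(\eta\psi+\theta\rho)\big).$$
This density lies between $0$ and $2f$, and the total mass is one.

**Rounding.** Cap the diffuse part. Then round each coordinate $y_k$, $k<m$, *up* to a finite grid that covers $[-\log\kappa,\log\kappa]$ with gaps at most $h$. The grid consists of logarithms of rationals and contains every coordinate of every $x^a$. This leaves finitely many types, all with rational disutility ratios.

**Lemma 12.** *The equilibrium set of the rounded market is $\mathcal E$.*

*Proof.* A chore that is optimal after rounding was $2h$-optimal before. So all equilibria lie in $P_{\kappa(1+2h)}$. By Observation 4, Lemma 5 and Observation 8, every response at such a price has, up to upward moves, money excess
$$v=\eta\,\partial\psi+\theta\Big(\partial\rho+\sum_b(\sigma^b-p)\Big)+\mathrm{err}.$$
Here $\sigma^b$ is the split chosen by atom $b$. The vector $\mathrm{err}=O(h)$ has sum zero and depends only on the response of the rounded types.

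Outside $P_{\sqrt\kappa}$, compactness and Lemma 11 give $\langle v,x-x^0\rangle\ge\Omega(\eta)-O(\theta)>0$. Inside $P_{\sqrt\kappa}$ there are no upward moves, and $\|v\|\ge\Omega(\eta)-O(\theta)>0$ off the balls $U_a$. On $U_a$ we have
$$v=\eta\,\partial\psi+\theta\sum_b(\sigma^b-\sigma^{b,a})+\mathrm{err}. \tag{2}$$

*Case $a=0$.* Optimality of $\sigma^b$ at $x$ and of $\sigma^{b,0}$ at $x^0$ gives $\langle\sigma^b-\sigma^{b,0},x-x^0\rangle\ge0$. For $b=0$, this quantity is the maximum minus the mean of the $m$ coordinates of $x-x^0$. Hence, for $x\ne x^0$,
$$\langle v,x-x^0\rangle\ge\big(\theta/m-O(h)\big)\operatorname{osc}(x-x^0)>0 .$$
At $x^0$, let atom $0$ use the split $\sigma^{0,0}-\mathrm{err}/\theta$, and let every other atom use $\sigma^{b,0}$. Then $v=0$.

*Case $a\ge1$.* On $U_a$, capping does not change the optimal chores. A type strictly prefers chore $m$ exactly when $y_k>x_k$ for all $k<m$, and rounding up preserves this. So $\mathrm{err}_m\ge0$. Also $\sigma^b_m\ge\sigma^{b,a}_m$ by the choice of $U_a$. Thus (2) gives $v_m>0$ for $x\ne x^a$.

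The coordinates of $x^a$ lie on the grid, so at $x^a$ rounding creates no new strict preference for $m$. Breaking ties against $m$ therefore gives $\mathrm{err}_m=0$. Now $\sigma^{a,a}-\mathrm{err}/\theta$ is a valid split for atom $a$, and we obtain $v=0$ as before. ∎

*Proof of Theorem 2(2).* Fix the types of the rounded market and treat their masses as variables. Once we specify which type–chore pairs may carry money, the equilibrium conditions are rational linear constraints on the masses, the prices and the money flows.

By Fourier–Motzkin elimination, the statement that the equilibrium set is exactly $\mathcal E$ is therefore a Boolean combination of rational linear inequalities in the masses. Lemma 12 gives a real solution, so there is a rational one. Replacing each type by a proportional number of identical agents gives a market with equal earnings.

Conversely, every such market has an equilibrium [BMSY17]. At an equilibrium, join each agent to her optimal chores. Within a component of this graph, the disutilities determine the price ratios, and the total price is the fraction of agents in the component. So each graph gives at most one price vector, and that vector is rational. ∎

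## 4 Lower Bound for Price Adjustment

We pass from a hidden flow to a planar map, then to a system of equations, and finally to a market.

### 4.1 The Hidden Flow

Let $N=2^\ell$, with $\ell$ large. The de Bruijn graph has vertices $0,\dots,N-1$ and edges $0,\dots,2N-1$. Edge $k$ goes from $\lfloor k/2\rfloor$ to $k\bmod N$.

Let $\pi(a,b)\in\mathbb Z^{2N}$ count the edges of the unique walk of length $\ell$ from $a$ to $b$. These edges are the $(\ell+1)$-bit windows of the concatenated binary expansions of $a$ and $b$. So each is uniformly distributed when $a$ and $b$ are independent and uniform.

**Fact 13** (Poisson summation; see [MR07]). *For a lattice $\Lambda\subset\mathbb R^D$ and $\sigma>0$, the sum $\sum_{C\in\Lambda}\exp(-\|C-u\|_2^2/2\sigma^2)$ is largest at $u=0$.*

Let $\Lambda$ be the lattice of integer circulations, with negative entries allowed. Draw $C\in\Lambda$ with probability proportional to $\exp(-\|C\|_2^2/2\sigma^2)$, where $\sigma=200\ell$. Draw a vertex $b$ uniformly and independently, and put
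$$F=\pi(0,b)+C .$$
This is a unit flow from $0$ to the *sink* $b$. Let $B=401\ell^{3/2}$.

**Lemma 14.** *With probability at least $0.99$ we have $\|F\|_\infty\le B$. An algorithm that reads at most $N/(10\ell)$ entries of $F$ outputs $b$ with probability less than $0.6$.*

*Proof.* Completing the square and using Fact 13 gives $\mathbb E\,e^{tC_k}\le e^{\sigma^2t^2/2}$ for all real $t$. Hence $\Pr[|C_k|>2\sigma\sqrt\ell]\le2e^{-2\ell}$, and a union bound proves the first claim.

For $u\in\Lambda$, the Kullback–Leibler divergence between $C$ and $C+u$ is $\|u\|_2^2/2\sigma^2$, because $\mathbb EC=0$. By Pinsker's inequality, their total variation distance is at most $\|u\|_2/2\sigma$.

Draw two more independent uniform vertices $a,b'$, and put
$$F'=F+\pi(b,a)+\pi(a,b').$$
Then $F'=\pi(0,b')+C+u$, where $u\in\Lambda$ depends only on $a,b,b'$ and $\|u\|_2\le4\ell$. So $(a,b,b',F')$ is within total variation $0.01$ of $(a,b,b',\pi(0,b')+C)$.

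It suffices to consider a deterministic algorithm, with $q$ reads and success probability $\beta$. Its run on $F$ is independent of $(a,b')$, so it reads an edge of $\pi(a,b')$ with probability at most $q\ell/2N$. By the total variation bound, its run on $F'$ reads an edge of $\pi(b,a)$ with probability at most $q\ell/2N+0.01$. By the same bound, that run outputs $b'$ with probability at least $\beta-0.01$.

If neither of these reads occurs, the two runs coincide. Indeed, an edge read by both lies on neither walk, and so gets the same answer. In that case both runs are correct only if $b=b'$. Hence
$$2\beta-0.01\le1+q\ell/N+0.01+1/N,$$
which gives $\beta<0.6$. ∎

From now on, assume $\|F\|_\infty\le B$ and put $\lambda=1/(BN)$.

### 4.2 The Planar Map

Write $\operatorname{cl}(u)=\min(1,\max(0,u))$ and $\operatorname{rot}(u)=e^{2\pi\mathrm iu}$. Let $H$ be the continuous function with $H(0)=0$ that changes linearly by $F_k$ on $[k/N,(k+1)/N]$ and is constant outside $[0,2]$.

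The value $H(u)$ depends on many entries of $F$. Since these are integers, however, $\operatorname{rot}(H(u))$ depends on at most one.

For $s\in[0,1]$ and a vertex $a$, put $r_a(s)=\operatorname{cl}(Ns-a)$. Define
$$D(s)=H(2s)+H(1)-H(s)-H(1+s),\qquad R=D-r_0+r_b .$$
The value $D(k/N)$ is the net outflow of the vertices $0,\dots,k-1$, so it equals $r_0(k/N)-r_b(k/N)$. Thus $R$ is $D$ minus its linear interpolation at the multiples of $1/N$. On $[k/N,(k+1)/N]$ it is a tent of height $(F_{2k}-F_{2k+1})/2$. In particular, it can be evaluated without knowing $b$.

For $(s,t)\in[0,1]^2$, define
$$\begin{aligned}
\alpha&=(1-t)\min(2s,1)+ts,\\
J&=s/2+t\big(R(s)+r_0(s)-s\big),\\
\Theta(s,t)&=H(\alpha)+H(2s+1-\alpha)-H(2s)-H(1)+J .
\end{aligned}$$
If $t=0$ or $s\in\{0,1\}$, then $\{\alpha,2s+1-\alpha\}=\{2s,1\}$, so the four $H$-terms cancel. If $t=1$, they sum to $-D(s)$. Therefore
$$\Theta(s,0)=\tfrac s2,\qquad\Theta(0,t)=0,\qquad\Theta(1,t)=\tfrac12,\qquad\Theta(s,1)=r_b(s)-\tfrac s2. \tag{3}$$

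For $\zeta=\xi_1+\mathrm i\xi_2\in\mathbb C$, let $s=\operatorname{cl}(\xi_1)$, $t=\operatorname{cl}(\xi_2)$ and $t'=\operatorname{cl}(\xi_2-1)$. Define
$$G=-(1-t')\operatorname{rot}(\Theta(s,t))-t'\operatorname{rot}(-s/2),\qquad \Gamma(\zeta)=s+\mathrm i(t+t')-\lambda G .$$
The real and imaginary parts of $\Gamma$ lie in $[-1,3]$.

**Lemma 15.** *If $|\zeta-\Gamma(\zeta)|<\lambda$, then $b<N\xi_1<b+1$.*

*Proof.* Write $\zeta-\Gamma(\zeta)=\zeta'+\lambda G$, where $\zeta'=\zeta-s-\mathrm i(t+t')$. If $\xi_1\le0$, then $G=-1$ by (3), and the real part is at most $-\lambda$. If $\xi_1\ge1$, then $G=1$, and the real part is at least $\lambda$.

Now let $0<\xi_1<1$ and $N\xi_1\notin(b,b+1)$, so that $r_b(s)$ is an integer. Either $t'=0$, or $t=1$ and $\operatorname{rot}(\Theta)=\operatorname{rot}(-s/2)$. In both cases $|G|=1$.

The number $\zeta'$ is purely imaginary, and it vanishes for $\xi_2\in[0,2]$. For $\xi_2<0$, both $\zeta'$ and $G=-e^{\pi\mathrm is}$ have negative imaginary part. For $\xi_2>2$, both $\zeta'$ and $G=-e^{-\pi\mathrm is}$ have positive imaginary part. Hence $|\zeta'+\lambda G|\ge\lambda$. ∎

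### 4.3 The System of Equations

A *gate* applies a univariate function to a polynomial in $\xi_1,\xi_2$ and the outputs of earlier gates. The polynomial must not depend on $F$. Its degree and coefficients, and the values and Lipschitz constant of the function, must be bounded by absolute constants.

Call a function *local* if its value at each point is determined by $O(1)$ entries of $F$, whose positions depend only on that point.

**Lemma 16.** *The real and imaginary parts of $\Gamma$ are polynomials of the above kind in the outputs of 27 gates. All gate functions are $\frac12$-Lipschitz. Those that depend on $F$ are local and bounded by $1/N$.*

*Proof.* We compute a complex number by its real and imaginary parts.

- Four gates compute $s$, $t$, $t'$ and $\operatorname{cl}(2\xi_1)=\min(2s,1)$. Then $\alpha$ is a polynomial in their outputs.
- Six gates compute $\lambda\operatorname{rot}(H(\alpha))$, $\lambda\operatorname{rot}(H(2s+1-\alpha))$ and $\lambda\operatorname{rot}(-H(2s))$.
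- One gate computes $\lambda(R+r_0)(s)$, extended by constants outside $[0,1]$. Then $\lambda J$ is a polynomial in the outputs.
- Two gates apply $u\mapsto\lambda\operatorname{rot}(u/\lambda)$ to $\lambda J$, giving $\lambda\operatorname{rot}(J)$.
- Two gates compute $\lambda\operatorname{rot}(-s/2)$.

Since $H(1)$ is an integer, $\operatorname{rot}(\Theta)$ is a product of four unit complex numbers, each now available at scale $\lambda$. The product of unit numbers $u_1+\mathrm iu_2$ and $u_3+\mathrm iu_4$ has real and imaginary parts
$$\tfrac12\big((u_1+u_3)^2+(u_2-u_4)^2\big)-1,\qquad\tfrac12\big((u_1+u_4)^2+(u_2+u_3)^2\big)-1 .$$
So one multiplication at scale $\lambda$ takes four gates $u\mapsto\min(u^2,4\lambda^2)/\lambda$. Three multiplications take twelve, which brings the total to 27.

The slopes of $H$ and $R$ are at most $1/\lambda$ and $2/\lambda$ in absolute value. So every gate function is $2\pi$-Lipschitz. Those that depend on $F$ are local and bounded by $\lambda(B+1)\le2/N$. Finally, divide all gate functions by 20 and compensate in the polynomials. ∎

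**Lemma 17.** *Let $m\ge30$. There are functions on $\mathbb R^{m-1}$ of the form*
$$\Phi_j(\xi)=\xi_j-a_j(\xi_j)-\hat S_j(\xi)\qquad(j<m)$$
*with the following properties, where all bounds are independent of $N$ and $F$.*

1. *Each $a_j$ is bounded, $1$-Lipschitz and local.*
2. *Each $\hat S_j$ is bounded, smooth and independent of $F$. Its derivatives up to order $m$ are bounded on every compact set.*
3. *For some constant $c_0>0$, if $\|\Phi(\xi)\|_\infty\le c_0\lambda$, then $b=\lfloor N\xi_1\rfloor$.*

*Proof.* Number the gates $3,\dots,29$. Let gate $j$ have function $g_j$ and input polynomial $S_j$, and represent its output by $\xi_j-S_j$. Substituting recursively makes $S_j$ a polynomial in $\xi_1,\dots,\xi_{j-1}$. The two polynomials that give $\Gamma$ become polynomials $S_1,S_2$ in $\xi$.

For each gate, put $h_j=(\mathrm{id}+g_j)^{-1}$ and $a_j=\mathrm{id}-h_j=g_j\circ h_j$. Since $h_j$ is $2$-Lipschitz, $a_j$ is $1$-Lipschitz, and it is bounded. If $g_j$ depends on $F$, then $a_j(u)$ is determined by $g_j$ on $[u-1/N,u+1/N]$, so $a_j$ is local. Put $a_1=a_2=0$, and put $a_j=\hat S_j=0$ for $j\ge30$.

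For $j\le29$, let $\hat S_j=\chi_j\circ S_j$. Here $\chi_j$ is smooth, bounded by $A_j+1$, and equal to the identity on $[-A_j,A_j]$. Take $A_1=A_2=4$. For a gate, take a constant $A_j$ that exceeds by one a bound on the absolute value of its input for $|\xi_1|,|\xi_2|\le6$. This gives properties 1 and 2.

Suppose $\|\Phi(\xi)\|_\infty\le\eta$, with $\eta$ small. Then $|\xi_1|,|\xi_2|\le6$. Let $\xi^*$ have the same first two coordinates, with $\xi_j^*=(\mathrm{id}+g_j)(S_j(\xi^*))$ for each gate. This is the exact evaluation of the gates.

We show by induction that $\xi_j=\xi^*_j+O(\eta)$. The hypothesis for earlier indices gives $S_j(\xi)=S_j(\xi^*)+O(\eta)$, so $\chi_j$ acts as the identity. Therefore
$$h_j(\xi_j)=S_j(\xi)+\Phi_j(\xi)=h_j(\xi^*_j)+O(\eta),$$
and $h_j^{-1}$ is $\frac32$-Lipschitz. This completes the induction.

It follows that $\Phi_1+\mathrm i\Phi_2=\zeta-\Gamma(\zeta)+O(\eta)$. So $|\zeta-\Gamma(\zeta)|=O(\eta)$, and Lemma 15 gives property 3. ∎

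### 4.4 Agents and Endowments

Put $\xi=Kx$ for a large constant $K$. We aim for the money excess $\bar v$ given by
$$\bar v_j=c\,(p_j+p_m)\,\Phi_j(Kx)\quad(j<m),\qquad\sum_{j\in[m]}\bar v_j=0,$$
where $c>0$ is a small constant chosen after $K$. We have $\Phi_j(Kx)=Kx_j+O(1)$, and prices are bounded below on $P_{2\kappa}$. So we can fix $K$ such that
$$\langle\bar v,x\rangle\ge c\qquad\text{on }P_{2\kappa}\setminus P_{\sqrt\kappa}. \tag{4}$$

**Background agents.** Define $z$ by $p\cdot z=0$ and
$$p_jz_j=c\,(p_j+p_m)\big(\xi_j-\hat S_j(\xi)\big)\qquad(j<m).$$
Multiply it by a fixed smooth, compactly supported function that equals one on $P_{2\kappa}$. By Lemma 17(2), the market $M(z,\frac12)$ is defined for a small $c$ independent of $N$. Cap it, and apply Lemma 10 with $\eta=\varepsilon$. This gives $\tilde O(1/\varepsilon)$ agents that do not depend on $F$.

**Pair agents.** Let $\omega=1/(2m-2)$ and $Y=\log(2\kappa)+1$. For each pair of chores $j<k$, put
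$$Q_{jk}(y)=\omega\frac{e^y}{1+e^y}-\begin{cases}c\,a_j(Ky)&\text{if }k=m,\\0&\text{otherwise.}\end{cases}$$
For small $c$, this function is increasing and $O(1)$-Lipschitz on $[-Y,Y]$, with values in $(0,\omega)$.

Take a grid $-Y=y_0<\dots<y_L=Y$ with gaps at most $\varepsilon$ and $L=O(1/\varepsilon)$. The pair has agents $0,\dots,L$. Agent $i$ has disutility $e^{y_i}$ for $j$, disutility $1$ for $k$, and infinite disutility for the other chores. She owns equal amounts of $j$ and $k$, and nothing else.

For $i<L$, agents $0,\dots,i$ together own $Q_{jk}(y_i)$ units of each of the two chores. All $L+1$ agents together own $\omega$ units of each. Finally, cap these agents.

The whole market is $\kappa$-bounded and has $\tilde O(1/\varepsilon)$ agents. Every supply is $\frac12+(m-1)\omega=1$, and no disutility depends on $F$.

### 4.5 Properties of the Market

**Lemma 18.** *There is a constant $c_1>0$ such that, if $\varepsilon\le c_1\lambda$, every $\varepsilon$-equilibrium satisfies $b=\lfloor NKx_1\rfloor$.*

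*Proof.* An $\varepsilon$-equilibrium lies in $P_{\kappa(1+\varepsilon)}\subseteq P_{2\kappa}$ and has an $\varepsilon$-response with $\|v\|_\infty\le\varepsilon$.

Consider any $3\varepsilon$-response of the uncapped agents of a pair $j<k$. Agent $i$ does only $j$ if $y_i<x_j-x_k-3\varepsilon$, and only $k$ if $y_i>x_j-x_k+3\varepsilon$. So these agents earn $(p_j+p_k)Q_{jk}(x_j-x_k)+O(\varepsilon)$ from chore $j$. The logistic term contributes $\omega p_j$, which is exactly the value of their supply of $j$. Up to $O(\varepsilon)$, their money excess therefore vanishes if $k<m$, and equals $-c(p_j+p_m)a_j(\xi_j)$ on chore $j$ if $k=m$.

Combining this with Lemmas 6 and 10 and Observation 8 gives $v=\bar v+O(\varepsilon)$, up to upward moves. If $p\notin P_{\sqrt\kappa}$, then (4) gives $\langle v,x\rangle\ge c-O(\varepsilon)$, which contradicts $\|v\|_\infty\le\varepsilon$. So $p\in P_{\sqrt\kappa}$ and there are no upward moves. Hence $\|\Phi(Kx)\|_\infty=O(\varepsilon)$, and Lemma 17(3) applies. ∎

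**Lemma 19.** *Every demand query, and every query for one agent's endowment, can be answered by reading $O(1)$ entries of $F$.*

*Proof.* The background agents are known, and each $Q_{jk}$ is local. A pair agent's endowment is determined by at most two values of $Q_{jk}$.

For a demand query at any $p\in\Delta$, break ties toward the chore of least index. Consider the capped agents of a pair $j<k$. As $i$ grows, the disutility for $j$ weakly increases, that for $k$ weakly decreases, and all others remain $\kappa$. So an initial segment of the agents chooses $j$, a final segment chooses $k$, and the rest all choose the same third chore. These segments do not depend on $F$. Their total endowments, and hence their demands, are determined by at most two values of $Q_{jk}$. ∎

*Proof of Theorem 3(1).* Let $N$ be the largest power of two with $\varepsilon\le c_1/(BN)$. Then $\ell=\Theta(\log(1/\varepsilon))$ and $N=\Theta(\varepsilon^{-1}\ell^{-3/2})$.

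Given a $q$-query algorithm for Price Adjustment, simulate it on the market of the random flow $F$, using Lemma 19. Give up on reading an entry larger than $B$ in absolute value, or if the algorithm exceeds $q$ queries. Output $\lfloor NKx_1\rfloor$.

This reads $O(q)$ entries of $F$. By Lemmas 14 and 18, it returns $b$ with probability at least $0.99\cdot\frac23>0.6$. Lemma 14 now gives $q=\Omega(N/\ell)=\Omega(\varepsilon^{-1}/\log^{5/2}(1/\varepsilon))$. ∎

## 5 Upper Bounds for Price Adjustment

### 5.1 Chores

*Proof of Theorem 3(2).* Let $h$ be a small constant times $\varepsilon$, and let $Q=\{x:\operatorname{osc}x\le\log\kappa+1\}$. Shift the grid $h\mathbb Z^{m-1}$ uniformly at random and take its standard triangulation. Let $\mathcal G$ be the set of vertices of the simplices that meet $Q$.

Almost surely, no agent has a tie at any point of $\mathcal G$. So the money excess is a well-defined function $v$ on $\mathcal G$, and a query reveals one of its values. Distances below are in the maximum norm.

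**Hypotheses.** Consider all $\kappa$-bounded markets with unit supplies and no ties on $\mathcal G$ in which each chore is owned in equal shares by $\tilde O(1/h)$ agents who own nothing else. Let $\mathcal H$ be the set of their money excess functions on $\mathcal G$. By Lemma 10, some member of $\mathcal H$ is everywhere within $h$ of $v$.

An agent's choices on $\mathcal G$ are determined by the position of each $y_i-y_j$ among the values $x_i-x_j$ with $x\in\mathcal G$. This leaves $\mathrm{poly}(1/h)$ possibilities per agent, so $\log|\mathcal H|=\tilde O(1/h)$.

Maintain the set $V$ of hypotheses that are within $h$ of all answers so far. It is never empty. We show that at most $m$ queries either halve $V$ or produce an $\varepsilon$-equilibrium.

**A point of disagreement.** Suppose that at some $x\in\mathcal G$, no member of $V$ is within $2h$ of more than half of $V$. Query $x$. The survivors are pairwise within $2h$ there, so at most half survive.

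**No such point.** At each $x\in\mathcal G$, let $\tilde v(x)$ be the value of a member of $V$ that is within $2h$ of more than half of $V$. Extend $\tilde v$ linearly on simplices. Apply Brouwer's theorem to the Euclidean projection of $x-(\tilde v_j(x))_{j<m}$ onto $Q$. This gives $x^*\in Q$ with
$$\langle\tilde v(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in Q.$$

Suppose $x^*$ is on the boundary of $Q$, and let $j$ be a cheapest chore. No $\kappa$-bounded agent does $j$ at a vertex of the simplex containing $x^*$, so $\tilde v_j(x^*)<0$. But $x^*+t\mathbf e_j\in Q$ for small $t>0$, which forces $\tilde v_j(x^*)\ge0$. Hence $x^*$ is interior, and $\tilde v(x^*)=0$.

Query the $m$ vertices of that simplex. If some answer differs from $\tilde v$ by more than $3h$, then more than half of $V$ is eliminated.

Otherwise, output $x^*$. Let each agent split her earnings among her choices at the vertices, in the barycentric proportions of $x^*$. This is an $O(h)$-response at $x^*$ with money excess $O(h)$. Prices are bounded below on $Q$, so $x^*$ is an $\varepsilon$-equilibrium.

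The total number of queries is at most $m(1+\log_2|\mathcal H|)=\tilde O(1/\varepsilon)$. ∎

### 5.2 Goods

Define Price Adjustment for goods in the same way. Utilities lie in $[1,\kappa]$, and a good is $\varepsilon$-optimal if its utility per unit of money is within a factor $1+\varepsilon$ of the best. The following is the classical cutting-plane argument [ABH59, CPV05]. We include it so that the comparison uses the same oracle, with arbitrary tie-breaking.

**Proposition 20.** *For fixed $m$ and $\kappa$, Price Adjustment for linear goods takes $O(\log(1/\varepsilon))$ demand queries.*

*Proof.* Let $\eta$ be a small constant times $\varepsilon$. Simulate an extra agent who owns $\eta$ of each good and spends equally on all goods. She is equivalent to $m$ single-minded linear agents, so the enlarged market has an equilibrium $q\in\Delta$ [Gal76]. We have $q\in P_\kappa$, since she cannot clear the most expensive good alone. Any price vector within $\eta$ of $q$ is therefore an $\varepsilon$-equilibrium of the original market.

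Let $Z$ be an excess demand of the enlarged market at $p$, and put $S_t=\{j:q_j>tp_j\}$. Suppose an agent spends the share $\sigma$ on $S_t$. At the prices $tp$, her money excess on $S_t$ is
$$\sigma\sum_{j\notin S_t}tp_jw_j-(1-\sigma)\sum_{j\in S_t}tp_jw_j .$$
Her share is at least her share at $q$, so this is at least her money excess on $S_t$ at $q$. For the extra agent, the difference is at least $\frac\eta m\|tp-q\|_1$ whenever $S_t$ is nonempty and proper. For such $t$, summing over agents gives
$$\sum_{j\in S_t}p_jZ_j\ge\frac\eta m\|p-q/t\|_1\ge\frac\eta{2m}\|p-q\|_1 .$$
These $t$ form an interval of length at least $\|p-q\|_1$, and the sum vanishes for other $t$. Integrating over $t>0$ yields
$$q\cdot Z\ge\frac\eta{2m}\|p-q\|_1^2 . \tag{5}$$

Starting from $P_\kappa$, repeatedly query the center of gravity $p$ of the current body, in ordinary price coordinates. If $Z=0$, output $p$. Otherwise keep the half-space $\{u:u\cdot Z\ge0\}$, whose boundary passes through $p$. Each cut removes at least a $1/e$ fraction of the volume [Grü60]. Make $O(\log(1/\varepsilon))$ cuts.

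The points of $P_\kappa$ that satisfy (5) in place of $q$ for every query form a convex set containing $q$. Each is within $\varepsilon^2$ of a queried point. Otherwise its neighborhood of radius $\Omega(\varepsilon^5)$ in $P_\kappa$ would have survived every cut, contradicting the volume bound. So this convex set has diameter $O(\varepsilon^2\log(1/\varepsilon))\le\eta$, and we output any point of it. ∎

**Remark 21.** The hard markets of Section 4 use unequal endowments and at least 30 chores. We have not determined the query complexity for equal earnings, or for $3\le m<30$.
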